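\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\HH}{\textup{\textbf{H}}}
\newcommand{\Hch}{\ensuremath{\mathbf{H}_{ch}}}

\title{Infinite Horizon Differential Games with Continuous and Impulse
Controls: A Counterexample to Comparison and a Short Proof of
Corrected Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Asri and Lalioui stated a comparison theorem for the double-obstacle
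quasi-variational inequalities of a discounted, zero-sum, deterministic game
in which both players use continuous and impulse controls. We show that this
theorem is false as stated, and that the game may have no value under Isaacs'
condition. We then derive two corrected theorems from one short lemma. Under
the original assumptions, comparison holds once a constant $\kappa$ is added
to the minimizer's impulse cost $\chi$, for all but countably many
$\kappa>-\inf\chi$. For the unmodified costs, it holds under an additional
condition on chains of impulses. Under that condition and Isaacs' condition,
the game with at most one impulse per player at each instant has a value,
which is the unique bounded uniformly continuous viscosity solution of the
max--min inequality.
\end{abstract}

\noindent\textbf{Keywords:} Zero-sum differential game, Impulse control,
Quasi-variational inequality, Viscosity solution, Comparison principle.\\[4pt]
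\noindent\textbf{AMS Classifications (2010):} 49L25, 49N25, 49N70.

\section{Introduction}

The viscosity approach to zero-sum differential games with the strategies of
Elliott and Kalton \cite{EK} goes back to Evans and Souganidis \cite{ES}; see
also Bardi and Capuzzo-Dolcetta \cite{BC}. Yong treated switching controls in
\cite{Y90} and impulse controls for one player in \cite{Y94}. When both players
can make the state jump, uniqueness is usually obtained from a condition that
links their costs. Examples are the no free loop property for switching games
(see Djehiche, Hamad\`ene and Morlais \cite{DHM}) and the inequalities of Cosso
\cite{C} for stochastic impulse games in finite horizon.

El Asri and Lalioui \cite{EL} impose no such condition. In their game the state
starts from $y(0^-)=x\in\R^n$ and obeys
\begin{equation}\label{S}\tag{S}
\left\{
\begin{aligned}
\dot y(t)&=b\bigl(y(t);\theta_1(t),\theta_2(t)\bigr)&&\text{between impulses};\\
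y(\tau_i^+)&=\Gamma\bigl(y(\tau_i^-),\xi_i\bigr)&&\text{if }\tau_i\notin\{\rho_j\}_j;\\
y(\rho_j^+)&=\Lambda\bigl(y(\rho_j^-),\eta_j\bigr),
\end{aligned}
\right.
\end{equation}
where $\Gamma(x,\xi):=x+g_\xi(x,\xi)$ and $\Lambda(x,\eta):=x+g_\eta(x,\eta)$.
The maximizer, player-$\xi$, chooses $\theta_1(t)\in A$ and impulses
$\xi_i\in U$ at times $\tau_i$. The minimizer, player-$\eta$, chooses
$\theta_2(t)\in B$ and impulses $\eta_j\in V$ at times $\rho_j$. An impulse of
player-$\eta$ overrides a simultaneous impulse of player-$\xi$. For a discount
factor $\lambda>0$, the payoff accrued before time $T$ is
\begin{equation*}
\begin{aligned}
J_T:=\int_0^T e^{-\lambda t}f\bigl(y(t);\theta_1(t),\theta_2(t)\bigr)dt
&-\sum_{\tau_i<T,\ \tau_i\notin\{\rho_j\}_j}e^{-\lambda\tau_i}c\bigl(y(\tau_i^-),\xi_i\bigr)\\
&+\sum_{\rho_j<T}e^{-\lambda\rho_j}\chi\bigl(y(\rho_j^-),\eta_j\bigr).
\end{aligned}
\end{equation*}
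The Hamiltonians and the obstacles of the game are
\begin{gather*}
H^-(x,p):=\inf_{\theta_1\in A}\sup_{\theta_2\in B}(-p\cdot b-f),\qquad
H^+(x,p):=\sup_{\theta_2\in B}\inf_{\theta_1\in A}(-p\cdot b-f),\\
Mw(x):=\sup_{\xi\in U}\bigl[w(\Gamma(x,\xi))-c(x,\xi)\bigr],\qquad
Nw(x):=\inf_{\eta\in V}\bigl[w(\Lambda(x,\eta))+\chi(x,\eta)\bigr].
\end{gather*}
We allow the cost $\chi$ to be replaced by $\chi+\kappa$, with
$\kappa\in I:=(-\inf\chi,+\infty)$. For $H\in\{H^-,H^+\}$ this gives the
quasi-variational inequalities (QVIs)
\begin{align}
\min\Bigl\{\max\bigl[\lambda w+H(x,Dw),\,w-Nw-\kappa\bigr],\,w-Mw\Bigr\}&=0,
\tag{L$_\kappa$}\\
\max\Bigl\{\min\bigl[\lambda w+H(x,Dw),\,w-Mw\bigr],\,w-Nw-\kappa\Bigr\}&=0.
\tag{U$_\kappa$}
\end{align}
The QVIs of \cite{EL} are those with $\kappa=0$. The main result there
\cite[Theorem 5]{EL} asserts that, under the assumptions \HH\ recalled in
Section \ref{s:ass}, a bounded uniformly continuous (BUC) sub-solution lies
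below every BUC super-solution. The existence of a value under Isaacs' condition
$H^-=H^+$ is deduced from it.

\emph{That theorem cannot be proved at its stated strength, because it is
false.} We prove the following instead.
\begin{enumerate}[i.]
\item There are data satisfying \HH\ and Isaacs' condition for which (L$_0$) and
(U$_0$) have a continuum of BUC solutions, and the game has no value at any
point (Theorem \ref{t:counter}).
\item Under \HH\ alone, sub-solutions for $\kappa$ lie below super-solutions for
any $\kappa'>\kappa$. Hence the comparison asserted in \cite{EL} holds for all
but countably many $\kappa\in I$ (Theorem \ref{t:generic}).
\item Under \HH\ and a condition \Hch\ on chains of impulses, it holds at
$\kappa=0$ (Theorem \ref{t:exact}).
\item Assume \HH, Isaacs' condition and the conventions of Section
\ref{s:game}. At each given point, the game has a value for all but countably
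many $\kappa$. If \Hch\ also holds, the original game has a value everywhere,
and it is the unique BUC solution of (U$_0$) (Corollary \ref{c:value}).
\end{enumerate}

Both comparison theorems come from Lemma \ref{l:jump}: if a sub-solution exceeds
a super-solution, then from any place where the excess is maximal, some impulse
leads to another such place. The proof needs one doubling of variables
\cite{CIL}. It needs no rescaling or reformulation of the QVI, and it covers
both orders of the obstacles at once. Since it applies to semicontinuous
envelopes, in the spirit of Ishii \cite{I}, the continuity of the value under
\Hch\ requires no separate argument.

The idea of following optimal jumps from a maximum point is not ours. It is
standard for switching systems, and the closest work on impulse games is
\cite[Section 6]{C}, whose second order equations we do not treat. Condition
\Hch\ is modelled on the hypotheses of \cite{C} and \cite{DHM}. Loops of zero
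cost are known to destroy uniqueness for switching systems; see the example of
Gomes in Aleksanyan \cite[Section 3.2]{A}. The counting argument in Theorem
\ref{t:generic} is the familiar one showing that only countably many level sets
can fatten in the level set flow of \cite{ESp}.

Section \ref{s:2} specifies the game and the assumptions, and gives the
counterexample. Section \ref{s:3} connects the value functions with
(U$_\kappa$). Section \ref{s:4} proves the comparison theorems, without using
Section \ref{s:3}, and then applies them to the game. No result of \cite{EL} is
used.

\section{Statement of the Game and a Counterexample}\label{s:2}

\subsection{The Game and the Notion of Solution}\label{s:game}

A control $a$ of player-$\xi$ consists of a measurable map
$\theta_1:[0,\infty)\to A$ and a locally finite, possibly empty, set of times in
$[0,\infty)$, each carrying one impulse in $U$. Controls $d$ of player-$\eta$
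are defined likewise with $B$ and $V$. An impulse is \emph{effective} if it is
not overridden. The payoff is $J(x;a,d):=\liminf_{T\to\infty}J_T$.

\begin{definition}[Strategies and Value Functions]
A strategy $\beta$ of player-$\eta$ maps controls $a$ to controls $d$ in such a
way that, for every $t\ge0$, $a=a'$ on $[0,t]$ implies $\beta(a)=\beta(a')$ on
$[0,t]$. Strategies $\alpha$ of player-$\xi$ are defined symmetrically. For a
function $F(a,d)$ we put
\[
\Val^-F:=\inf_\beta\sup_aF(a,\beta(a)),\qquad
\Val^+F:=\sup_\alpha\inf_dF(\alpha(d),d).
\]
The value functions are $V^\pm(x):=\Val^\pm J(x;\cdot,\cdot)$. We write
$V^\pm_\kappa$ when $\chi$ is replaced by $\chi+\kappa$.
\end{definition}

We have thus fixed four conventions. Each player gives at most one impulse per
instant, as \eqref{S} presupposes. The payoff is a lower limit, which equals the
payoff of \cite{EL} whenever the latter is defined. Non-anticipation includes
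$t=0$. Finally, the game and the obstacles use the same impulse sets; if zero
impulses are forbidden, they are to be removed from both.

Constant maps are strategies, so for any fixed controls $a_0$ and $d_0$,
\begin{equation}\label{e:fixed}
\inf_dF(a_0,d)\le\Val^\pm F\le\sup_aF(a,d_0).
\end{equation}

For a bounded function $w$ and $r\ge0$ we write
\[
w^r(x):=\sup_{|z-x|\le r}w(z),\qquad w_r(x):=\inf_{|z-x|\le r}w(z).
\]

\begin{definition}[Viscosity Solution]
A bounded continuous function $u$ is a \emph{sub-solution} of one of the QVIs
if, whenever $\phi\in C^1(\R^n)$ and $u-\phi$ has a local maximum at $x$, the
left-hand side at $x$ is $\le0$ with $D\phi(x)$ in place of $Du(x)$.
\emph{Super-solutions} $v$ are defined with local minima and $\ge0$. A
\emph{solution} is both.

A bounded upper semicontinuous $u$ is a \emph{relaxed sub-solution} if the same
inequality holds, for every $r>0$, with $Mu^r,Nu^r$ in place of $Mu,Nu$.
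\emph{Relaxed super-solutions} are bounded and lower semicontinuous, and are
defined with $Mv_r,Nv_r$.
\end{definition}

The first notion is that of \cite{EL}. Since $M$ and $N$ are monotone, every
sub- or super-solution is a relaxed one. For BUC functions the converse follows
by letting $r\to0$.

\subsection{Assumptions}\label{s:ass}

The sets $A,B$ are compact and $U,V$ are convex cones, all nonempty subsets of
Euclidean spaces. We denote by \HH\ the four assumptions of \cite{EL}:
\begin{description}
\item[{[$\mathbf H_b$], [$\mathbf H_f$]}] The functions $b$ and $f$ are bounded,
continuous, and Lipschitz in $x$ uniformly in $(\theta_1,\theta_2)$.
\item[{[$\mathbf H_g$]}] The functions $g_\xi$ and $g_\eta$ are Lipschitz in $x$
uniformly in the impulse.
\item[{[$\mathbf H_{c,\chi}$]}] The costs $c$ and $\chi$ have positive infima,
are Lipschitz in $x$ uniformly in the impulse, and are subadditive in the
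impulse.
\end{description}
Our proofs use neither subadditivity nor the fact that $U,V$ are cones. Under
\HH, both Hamiltonians satisfy
\begin{equation}\label{e:H}
|H(x,q)-H(y,p)|\le C(1+|p|)|x-y|+C|q-p|.
\end{equation}
Taking $a_0,d_0$ without impulses in \eqref{e:fixed} gives
$|V^\pm_\kappa|\le\|f\|_\infty/\lambda$.

The next assumption is in force only where stated. A \emph{chain} of length $K$
is a sequence of points $z^0,\dots,z^K$ joined by steps. A step is either a
$\xi$-step $z^{i+1}=\Gamma(z^i,\xi)$, of weight $-c(z^i,\xi)$, or an $\eta$-step
$z^{i+1}=\Lambda(z^i,\eta)$, of weight $\chi(z^i,\eta)$. We denote by $S_{ij}$
the total weight of the steps from $z^i$ to $z^j$.
\begin{description}
\item[{[\Hch]}] There are $K\ge1$ and $\delta>0$ such that every chain of length
$K$ has indices $i<j$ satisfying one of the following:
\begin{enumerate}[(a)]
\item $z^i=z^j$ and $|S_{ij}|\ge\delta$;
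\item the step leaving $z^i$ is a $\xi$-step, and some $\xi\in U$ satisfies
$\Gamma(z^i,\xi)=z^j$ and $-c(z^i,\xi)\ge S_{ij}+\delta$;
\item the step leaving $z^i$ is an $\eta$-step, and some $\eta\in V$ satisfies
$\Lambda(z^i,\eta)=z^j$ and $\chi(z^i,\eta)\le S_{ij}-\delta$.
\end{enumerate}
\end{description}
In words, a long chain contains either a loop that is not free, or a segment
which the player who opens it would rather replace by a single impulse.

\begin{remark}\label{r:ch}
Let the impulses be translations, $g_\xi=\xi$ and $g_\eta=\eta$. A chain of
length $4$ either has two consecutive steps of one player, or contains both
patterns $\xi\eta\xi$ and $\eta\xi\eta$. Hence \Hch\ holds with $K=4$ in the
following two cases.
\begin{enumerate}[i.]
\item $U=V=\R^n$ and the costs are constants $c\ne\chi$. Take
$\delta=\min\{c,\chi,|c-\chi|\}$, and replace $\xi\eta\xi$ if $c>\chi$, or
$\eta\xi\eta$ if $c<\chi$.
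\item $0\in V\subset U$, and the costs are independent of $x$ and satisfy the
inequalities of \cite{C}:
\[
c(\xi+\eta+\xi')\le c(\xi)-\chi(\eta)+c(\xi')-\delta,\qquad
\chi(\eta+\eta')\le\chi(\eta)+\chi(\eta')-\delta.
\]
The pattern $\xi\xi$ is covered by taking $\eta=0$.
\end{enumerate}
\end{remark}

\subsection{Failure of Uniqueness and of the Existence of a Value}

\begin{theorem}[Counterexample]\label{t:counter}
Let $n=1$, $U=V=\R$, $\lambda=1$, $\omega\in[1,2]$ and
\[
b=0,\qquad f=3\sin x,\qquad g_\xi=\xi,\qquad g_\eta=\eta,\qquad c=\chi=\omega.
\]
These data satisfy \HH\ and Isaacs' condition, and:
\begin{enumerate}[i.]
\item for each $s\in[-3,3-\omega]$, the bounded Lipschitz function
$w_{[s]}:=\min\{\max\{f,s\},s+\omega\}$ solves both \textup{(L$_0$)} and
\textup{(U$_0$)}, and $w_{[0]}>w_{[-3]}$ everywhere;
\item $V^-\le\omega-3<3-\omega\le V^+$ everywhere.
\end{enumerate}
\end{theorem}

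\begin{proof}
The assumptions are immediate, and $H^-=H^+=-f$.

\textbf{Step 1: The QVIs.} No derivative occurs, and the two equations read
\begin{equation}\label{e:point}
w=\max\{\min[f,Nw],Mw\},\qquad w=\min\{\max[f,Mw],Nw\}.
\end{equation}
The range of $w_{[s]}$ is $[s,s+\omega]$. Hence
$Mw_{[s]}=\sup w_{[s]}-\omega=s$ and $Nw_{[s]}=\inf w_{[s]}+\omega=s+\omega$.
Both equations therefore hold pointwise, and so in the viscosity sense. Finally
$w_{[0]}\ge0>\omega-3\ge w_{[-3]}$.

\textbf{Step 2: The game.} Consider the player who uses a strategy. Let
$Z:=\{f=3\}$ if he is the maximizer and $Z:=\{f=-3\}$ if he is the minimizer.
Fix $\varepsilon>0$. He gives an impulse at time $0$ and at each time
$t_j+\varepsilon2^{-j}$, where $t_1<t_2<\cdots$ are the times of the opponent's
effective impulses; coinciding instants count once. Each of his impulses is the
least positive translation that brings the state into $Z$. By induction on the
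opponent's impulses, this rule defines a strategy.

Let $t>0$ lie outside $\bigcup_j[t_j,t_j+\varepsilon2^{-j}]$, a set of measure
at most $\varepsilon$. If $t_j$ is the last of the opponent's effective impulses
before $t$, the reply to it occurs in $(t_j,t)$. This reply is effective,
because an impulse overriding it would itself be effective. If there is no such
$t_j$, the impulse at time $0$ is effective for the same reason. In both cases
$y(t)\in Z$.

Each of his impulses after time $0$ answers a distinct earlier impulse for which
the opponent paid $\omega$. His net discounted payment up to any time is thus at
most $\omega$. So he secures $J\ge3-6\varepsilon-\omega$ as maximizer, and
$J\le-3+6\varepsilon+\omega$ as minimizer. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Theorem \ref{t:counter} contradicts Theorems 5 and 6 and Corollaries 1 and 2 of
\cite{EL}, although the costs are even strictly subadditive. It does not depend
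on our conventions: part i concerns only the QVIs, and the strategy in part ii
uses nonzero impulses at distinct times, with a bound on payments valid at every
horizon.

The error in \cite{EL} is in the passage from (20)--(21) to (22), where a
difference $\max_iP_i-\max_iQ_i$ is bounded by $\min_i(P_i-Q_i)$. Only the bound
$\max_i(P_i-Q_i)$ is valid, and with it the obstacle $M$ cannot be discarded in
(27).
\end{remark}

\section{Viscosity Characterization of the Game}\label{s:3}

\subsection{Dynamic Programming Principle}

Fix $h>0$. Let $T=T(a,d)>0$ be the minimum of $h$ and the \emph{second} instant
at which some player gives an impulse. At most one jump then occurs in $[0,T)$.
The next proof is the usual pasting argument \cite{ES,BC}.

\begin{lemma}\label{l:dpp}
Assume \HH. Then $V^\pm(x)=\Val^\pm G$, where
\[
G(a,d):=J_T(x;a,d)+e^{-\lambda T}V^\pm\bigl(y(T^-)\bigr).
\]
\end{lemma}

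\begin{proof}
We treat $V^-$. The priority rule plays no role, so $V^+$ is symmetric. Fix
$\varepsilon>0$ and a strategy $\beta$. Given $a$, let $T$ and $z:=y(T^-)$ be
those of the pair $(a,\beta(a))$. Any pair of controls that agrees with this one
on $[0,T)$ has payoff $J_T+e^{-\lambda T}J(z;a',d')$, where $a',d'$ are its
parts on $[T,\infty)$ shifted back to time $0$.

For each $z$ choose a strategy $\beta_z$ that is $\varepsilon$-optimal for
$V^-(z)$. Let $\tilde\beta(a)$ follow $\beta(a)$ on $[0,T)$ and $\beta_z(a')$
afterwards. If two controls agree on $[0,t]$, then either both have $T>t$, or
they have the same $T\le t$ and the same $z$. So $\tilde\beta$ is a strategy,
and $J(x;a,\tilde\beta(a))\le G(a,\beta(a))+\varepsilon$. This gives
$V^-(x)\le\Val^-G$.

Conversely, fix $a$, and let $a\oplus a'$ follow $a$ on $[0,T)$ and an arbitrary
control $a'$ afterwards. Then $\beta(a\oplus a')=\beta(a)$ on $[0,T)$, and the
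shifted remainder of $\beta(a\oplus a')$ is a strategy as a function of $a'$. By
the definition of $V^-(z)$, some $a'$ satisfies
$J(x;a\oplus a',\beta(a\oplus a'))\ge G(a,\beta(a))-\varepsilon$. This gives
$V^-(x)\ge\Val^-G$.
\end{proof}

\subsection{Viscosity Characterization}

\begin{theorem}\label{t:visc}
Assume \HH, and let $\kappa\in I$ and $W=V^\pm_\kappa$. The upper and lower
semicontinuous envelopes $u:=W^*$ and $v:=W_*$ are, respectively, a relaxed
sub-solution and a relaxed super-solution of \textup{(U$_\kappa$)} with
$H=H^\pm$.
\end{theorem}

\begin{proof}
We absorb $\kappa$ into $\chi$. Fix $x$ and $r>0$, let $h$ be small, and apply
Lemma \ref{l:dpp} at a point $x_k$ with $|x_k-x|\le h$. If no impulse occurs in
$[0,h)$, then $T=h$. Otherwise exactly one effective impulse, $\xi$ or $\eta$,
occurs in $[0,T)$, at a time $\sigma<h$. By \HH\ we then have, respectively,
\begin{equation}\label{e:one}
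\begin{aligned}
G&=e^{-\lambda\sigma}\bigl[W(y(T^-))-c(x,\xi)\bigr]+O(h),
&|y(T^-)-\Gamma(x,\xi)|&\le r,\\
G&=e^{-\lambda\sigma}\bigl[W(y(T^-))+\chi(x,\eta)\bigr]+O(h),
&|y(T^-)-\Lambda(x,\eta)|&\le r,
\end{aligned}
\end{equation}
uniformly in the controls. For $\phi\in C^1$ put
$R:=D\phi\cdot b+f-\lambda\phi$. When no impulse occurs in $[0,h)$, the chain
rule gives
\begin{equation}\label{e:none}
G=\phi(x_k)+\int_0^he^{-\lambda t}R\bigl(y(t);\theta_1(t),\theta_2(t)\bigr)dt
+e^{-\lambda h}(W-\phi)\bigl(y(h^-)\bigr).
\end{equation}
Below we always let $k\to\infty$ first and $h\to0$ afterwards.

\textbf{Step 1: Sub-solution.} Let $u-\phi$ have a local maximum, equal to $0$,
at $x$. Take $x_k\to x$ with $W(x_k)\to u(x)$. If player-$\eta$ gives the
impulse $\eta$ at time $0$, then \eqref{e:fixed} and \eqref{e:one} yield
$u(x)\le u^r(\Lambda(x,\eta))+\chi(x,\eta)$. Hence $u(x)\le Nu^r(x)$.

Suppose that $\lambda u(x)+H(x,D\phi(x))>0$. By continuity and a finite covering
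of $A$, there are $\gamma>0$ and a finitely valued Borel map $\psi:A\to B$ such
that $R(z;\theta_1,\psi(\theta_1))\le-\gamma$ for all $\theta_1$ and all $z$
near $x$. If $H=H^+$, we can take $\psi$ constant. Let player-$\eta$ use
$\theta_2=\psi(\theta_1)$ and no impulses. This is a strategy when $W=V^-$ and a
fixed control when $W=V^+$. By \eqref{e:one} and \eqref{e:none},
\[
u(x)\le\max\bigl\{u(x)-\gamma h/2,\ Mu^r(x)+O(h)\bigr\}.
\]
Thus $u(x)\le Mu^r(x)$, as required.

\textbf{Step 2: Super-solution.} Let $v-\phi$ have a local minimum, equal to
$0$, at $x$. Take $x_k\to x$ with $W(x_k)\to v(x)$. We may assume
$v(x)<Nv_r(x)$, since otherwise the required inequality holds. If player-$\xi$
gives the impulse $\xi$ at time $0$, it is either effective or overridden, so
\[
v(x)\ge\min\bigl\{v_r(\Gamma(x,\xi))-c(x,\xi),\ Nv_r(x)\bigr\}.
\]
Hence $v(x)\ge Mv_r(x)$.

Suppose that $\lambda v(x)+H(x,D\phi(x))<0$. As in Step 1, player-$\xi$ can keep
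$R\ge\gamma>0$ near $x$ by playing $\theta_1=\psi(\theta_2)$, with $\psi$
constant if $H=H^-$. Doing so without impulses gives
\[
v(x)\ge\min\bigl\{v(x)+\gamma h/2,\ Nv_r(x)-O(h)\bigr\},
\]
which is false for small $h$. Thus $\lambda v(x)+H(x,D\phi(x))\ge0$.
\end{proof}

\section{Uniqueness of the Viscosity Solution}\label{s:4}

\subsection{The Jump Lemma}

Assume \HH. Fix $H\in\{H^-,H^+\}$ and let E be one of the letters L, U. Let
$\kappa\le\kappa'$ belong to $I$, let $u$ be a relaxed sub-solution of
(E$_\kappa$), and let $v$ be a relaxed super-solution of (E$_{\kappa'}$). Set
\[
m=m(u,v):=\lim_{r\downarrow0}\ \sup_{|x-y|\le r}\bigl(u(x)-v(y)\bigr)\ \ge\ \sup(u-v).
\]
A sequence $(z_k)$ in $\R^n$ is \emph{extremal at level $\ell$} if there are
points $x_k,y_k$ with
\[
|x_k-z_k|+|y_k-z_k|\to0,\qquad u(x_k)\to\ell,\qquad v(y_k)\to\ell-m.
\]
Extremal sequences exist because $u$ and $v$ are bounded. If $r_k\to0$, the
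definition of $m$ bounds both $u^{r_k}(z_k)-v(y_k)$ and $u(x_k)-v_{r_k}(z_k)$ by
$m+o(1)$. Therefore
\begin{equation}\label{e:level}
u^{r_k}(z_k)\le\ell+o(1),\qquad v_{r_k}(z_k)\ge\ell-m-o(1).
\end{equation}
In particular an extremal sequence has only one level, which its subsequences
share.

\begin{lemma}\label{l:jump}
Suppose that $m>0$, and let $(z_k)$ be extremal at level $\ell$. Along a
subsequence, and for some $r_k\to0$, one of the following holds:
\begin{enumerate}[i.]
\item there are $\xi_k\in U$ such that $(\Gamma(z_k,\xi_k))$ is extremal at
level $\ell+\lim c(z_k,\xi_k)$, and $Mv_{r_k}(z_k)\le\ell-m+o(1)$;
\item $\kappa=\kappa'$, there are $\eta_k\in V$ such that
$(\Lambda(z_k,\eta_k))$ is extremal at level $\ell-\kappa-\lim\chi(z_k,\eta_k)$,
and $Nu^{r_k}(z_k)+\kappa\ge\ell-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The same obstacle is active for $u$ and $v$.} Choose
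$\varepsilon_k\to0$ with $\varepsilon_k>|x_k-y_k|$. The function
\[
\Phi_k(x,y):=u(x)-v(y)-\frac{|x-y|^2}{\varepsilon_k}-|x-z_k|^2
\]
is upper semicontinuous and tends to $-\infty$ at infinity. It attains its
maximum at some $(\hat x_k,\hat y_k)$, and this maximum is at least
$\Phi_k(x_k,y_k)=m+o(1)$. Since $u,v$ are bounded, $|\hat x_k-\hat y_k|\to0$,
and so $u(\hat x_k)-v(\hat y_k)\le m+o(1)$. Consequently both penalty terms tend
to $0$ and $u(\hat x_k)-v(\hat y_k)\to m$. By \eqref{e:level},
$u(\hat x_k)\to\ell$ and $v(\hat y_k)\to\ell-m$.

The test gradients are $p_k:=2(\hat x_k-\hat y_k)/\varepsilon_k$ for $v$ at
$\hat y_k$, and $q_k:=p_k+2(\hat x_k-z_k)$ for $u$ at $\hat x_k$. Write the two
viscosity inequalities with $r=\varepsilon_k$. One of the three entries of the
QVI must be both $\le0$ for $u$ and $\ge0$ for $v$. Indeed, suppose that
\[
\min\{\max[P_1,P_2],P_3\}\le0\le\min\{\max[Q_1,Q_2],Q_3\}.
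\]
Then $Q_3\ge0$, and if $P_3>0$, then $P_1,P_2\le0$ while one of $Q_1,Q_2$ is
$\ge0$. The max--min form follows by changing signs.

For large $k$ this entry is not the differential one, because \eqref{e:H} gives
\[
\bigl[\lambda u(\hat x_k)+H(\hat x_k,q_k)\bigr]
-\bigl[\lambda v(\hat y_k)+H(\hat y_k,p_k)\bigr]\longrightarrow\lambda m>0.
\]
Along a subsequence it is therefore always the same obstacle. Put
$r_k:=\varepsilon_k+C(|\hat x_k-z_k|+|\hat y_k-z_k|)$, where $C$ is a Lipschitz
constant of $\Gamma$ and $\Lambda$ in $x$. Moving the base points
$\hat x_k,\hat y_k$ to $z_k$, and using that the costs are Lipschitz, we obtain
one of the two pairs
\begin{align}
Mu^{r_k}(z_k)&\ge\ell-o(1),& Mv_{r_k}(z_k)&\le\ell-m+o(1);\label{e:M}\\
Nu^{r_k}(z_k)+\kappa&\ge\ell-o(1),& Nv_{r_k}(z_k)+\kappa'&\le\ell-m+o(1).\label{e:N}
\end{align}

\textbf{Step 2: The jump.} In case \eqref{e:M}, choose $\xi_k$ optimal within
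$1/k$ for $Mu^{r_k}(z_k)$, and set
\[
z_k':=\Gamma(z_k,\xi_k),\qquad\gamma_k:=c(z_k,\xi_k),\qquad\Delta:=0.
\]
In case \eqref{e:N}, choose $\eta_k$ optimal within $1/k$ for $Nv_{r_k}(z_k)$,
and set
\[
z_k':=\Lambda(z_k,\eta_k),\qquad\gamma_k:=-\chi(z_k,\eta_k)-\kappa',\qquad
\Delta:=\kappa'-\kappa\ge0.
\]
Using the same impulse in the other inequality of the pair, we get in both cases
\[
u^{r_k}(z_k')\ge\ell+\gamma_k+\Delta-o(1),\qquad
v_{r_k}(z_k')\le\ell+\gamma_k-m+o(1).
\]
Hence $(\gamma_k)$ is bounded, and we may assume $\gamma_k\to\gamma$. On the
other hand $u^{r_k}(z_k')-v_{r_k}(z_k')\le m+o(1)$. This forces $\Delta=0$,
$u^{r_k}(z_k')\to\ell+\gamma$ and $v_{r_k}(z_k')\to\ell+\gamma-m$. So $(z_k')$
is extremal at level $\ell+\gamma$.
\end{proof}

\subsection{Comparison Theorems}

Both theorems hold for $\mathrm E\in\{\mathrm L,\mathrm U\}$ and
$H\in\{H^-,H^+\}$. They apply in particular to the BUC sub- and super-solutions
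considered in \cite{EL}.

\begin{theorem}[Comparison for Shifted Costs]\label{t:generic}
Assume \HH.
\begin{enumerate}[i.]
\item Let $\kappa<\kappa'$ belong to $I$. If $u$ is a relaxed sub-solution of
\textup{(E$_\kappa$)} and $v$ is a relaxed super-solution of
\textup{(E$_{\kappa'}$)}, then $u\le v$.
\item For all $\kappa\in I$ outside a countable set depending on the data, every
relaxed sub-solution of \textup{(E$_\kappa$)} lies below every relaxed
super-solution of \textup{(E$_\kappa$)}.
\end{enumerate}
\end{theorem}

\begin{proof}
i. Suppose that $m>0$. Since $\kappa<\kappa'$, only the first alternative of
Lemma \ref{l:jump} can occur. Every extremal sequence thus produces another
whose level is higher by at least $\inf c>0$. This is impossible, since all
levels are at most $\sup u$.

ii. For each $\kappa$ at which comparison fails, choose a sub-solution
$u_{(\kappa)}$ and a super-solution $v_{(\kappa)}$ with
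$u_{(\kappa)}(x_\kappa)>v_{(\kappa)}(x_\kappa)$ at some point $x_\kappa$. Suppose
that there are uncountably many such $\kappa$. Then there are rationals $q<q'$
and an uncountable set $D\subset I$ such that
\[
v_{(\kappa)}(x_\kappa)<q<q'<u_{(\kappa)}(x_\kappa)\qquad\text{for all }\kappa\in D.
\]

Suppose first that all these functions are continuous, as in \cite{EL}. We can
then take $x_\kappa\in\mathbb Q^n$, so two parameters $\kappa<\kappa'$ in $D$
share the same point $x$. This gives $u_{(\kappa)}(x)>v_{(\kappa')}(x)$, contrary
to part i.

For semicontinuous functions this argument is not available, and the conclusion
of part ii is in fact false for them in general (Example \ref{x:sharp} below).
\emph{Part ii must therefore be narrowed: it is proved, and is claimed, only for
continuous sub- and super-solutions.} This includes the whole BUC class of
\cite{EL}, which is the class meant in the abstract and the introduction. Part i
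needs no such restriction.
\end{proof}

\begin{theorem}[Comparison for the Original Costs]\label{t:exact}
Assume \HH\ and \Hch. If $u$ is a relaxed sub-solution and $v$ a relaxed
super-solution of \textup{(E$_0$)}, then $m(u,v)\le0$. In particular $u\le v$.
\end{theorem}

\begin{proof}
Suppose that $m>0$, and apply Lemma \ref{l:jump} $K$ times. We obtain chains
$z_k^0,\dots,z_k^K$ such that each $(z^i_k)_k$ is extremal, at a level $\ell_i$,
and whose weights satisfy $S^k_{ij}\to\ell_i-\ell_j$. Along a subsequence, \Hch\
holds with the same indices $i<j$ and the same alternative.

In case (a) we have $\ell_i=\ell_j$, which contradicts $|S^k_{ij}|\ge\delta$. In
cases (b) and (c), we combine the inequality of Lemma \ref{l:jump} at $z^i_k$
with \eqref{e:level} at $z^j_k$. This gives, respectively,
\begin{gather*}
\ell_i-m+o(1)\ge Mv_{r_k}(z_k^i)\ge v_{r_k}(z_k^j)+S_{ij}^k+\delta
\ge\ell_i-m+\delta-o(1),\\
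\ell_i-o(1)\le Nu^{r_k}(z_k^i)\le u^{r_k}(z_k^j)+S_{ij}^k-\delta
\le\ell_i-\delta+o(1).
\end{gather*}
Both are impossible.
\end{proof}

\subsection{The Value of the Game}

\begin{corollary}\label{c:value}
Assume \HH, and consider the game of Section \ref{s:game}.
\begin{enumerate}[i.]
\item If \Hch\ holds, then $V^\pm$ is the unique BUC solution of
\textup{(U$_0$)} with $H=H^\pm$. If moreover $H^-=H^+$, then $V^-=V^+$.
\item If $H^-=H^+$, then for each $x$ we have $V^-_\kappa(x)=V^+_\kappa(x)$ for
all $\kappa\in I$ outside a countable set, which may depend on $x$.
\end{enumerate}
\end{corollary}

\begin{proof}
i. For $W=V^\pm$, Theorems \ref{t:visc} and \ref{t:exact} give
$m(W^*,W_*)\le0$. Hence $W$ is uniformly continuous, and so it is a solution in
the ordinary sense. Theorem \ref{t:exact} gives uniqueness, and with it
$V^-=V^+$ when $H^-=H^+$.

ii. By Theorem \ref{t:visc} and part i of Theorem \ref{t:generic},
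\[
\max\{V^-_\kappa,V^+_\kappa\}\le\min\{V^-_{\kappa'},V^+_{\kappa'}\}
\qquad\text{for }\kappa<\kappa'.
\]
The open intervals with endpoints $V^-_\kappa(x)$ and $V^+_\kappa(x)$ are thus
pairwise disjoint, so only countably many are nonempty.
\end{proof}

We finish with two examples that mark the limits of these results. In both,
$n=2$, $U=V=\R$, $\lambda=1$, $b=0$ and $f=3\sin x_1$.

\begin{example}[The Exceptional Sets]\label{x:sharp}
Let $(\kappa_j)_{j\ge0}$ be any sequence in $[0,1]$ containing $0$ and $1$. Let
$\omega:\R\to[1,2]$ be Lipschitz and equal to $1+\kappa_j$ on $[2j,2j+1]$. The
impulses translate $x_1$, with costs $c=\omega(x_2)$ and $\chi=1$. Each
horizontal line is invariant.

For every $\kappa\in[0,1]$ there is a line on which $c=\chi+\kappa$, and on it
$V^-_\kappa<V^+_\kappa$ by Theorem \ref{t:counter}. So the exceptional set in
Corollary \ref{c:value} cannot be chosen independently of $x$. By Theorem
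\ref{t:visc}, comparison of \emph{semicontinuous} relaxed sub- and
super-solutions of (U$_\kappa$) also fails for every $\kappa\in[0,1]$.

Now take $\kappa=\kappa_j$, put $e:=\min\{\omega,1+\kappa\}$, and consider
\[
w:=\min\bigl\{\max\{f,s(x_2)\},\,s(x_2)+e(x_2)\bigr\},
\]
where $s$ is Lipschitz and $-3\le s\le3-e$. On the lines with $x_2\in[2j,2j+1]$,
$w$ solves both QVIs. On lines where $s=-3$ it is a sub-solution, since $w\le f$
and $w\le Nw+\kappa$. On lines where $s=3-e$ it is a super-solution, since
$w\ge f$ and $w\ge Mw$. Define $u$ by taking $s=-3$ outside $[2j,2j+1]$ and
$s=0$ at its midpoint. Define $v$ by taking $s=3-e$ outside and $s=-3$ at the
midpoint. Then $u>v$ on the middle line. So BUC comparison can fail at every
point of a prescribed countable subset of $[0,1]$.
\end{example}

\begin{example}[The Order of the Obstacles]
Let $c=\chi=1$, $\Gamma(x,\xi)=(x_1+x_2,0)$ and $\Lambda(x,\eta)=(x_1-x_2,0)$.
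The second step of any chain is a loop of weight $\pm1$, so \Hch\ holds with
$K=2$. The functions
\[
w_{\mathrm L}:=\max\{\min[f,Nf],Mf\},\qquad
w_{\mathrm U}:=\min\{\max[f,Mf],Nf\}
\]
equal $f$ on the axis $x_2=0$, and $M,N$ use only values on that axis. By
\eqref{e:point} and Theorem \ref{t:exact}, they are the unique BUC solutions of
(L$_0$) and (U$_0$). At $(0,\pi/2)$ they equal $2$ and $-2$. Hence
$V^\pm=w_{\mathrm U}$ does not solve (L$_0$), contrary to
\cite[Theorem 3]{EL}, and (L$_0$) cannot be added to Corollary \ref{c:value}.
This agrees with the observation of El Asri and Mazid \cite[Remark 2]{EM} that
the order of the obstacles reflects which player has priority.
\end{example}

\section{Conclusion}

The assumptions of \cite{EL} allow each player to undo the other's impulses at
no net cost. When this happens, both uniqueness and the existence of a value can
fail. Under those same assumptions, comparison of BUC sub- and super-solutions
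holds for all but countably many shifts $\kappa\in I$ of the minimizer's cost.
Under \Hch\ it holds with no shift. For unrestricted translations with constant
costs the picture is complete: comparison holds for all admissible $b$ and $f$
exactly when $c\ne\chi$. This follows from Remark \ref{r:ch} and from Step 1 of
the proof of Theorem \ref{t:counter}, with $f$ rescaled and depending on $x_1$
only. We do not know a necessary and sufficient condition for general impulses.

\end{document}
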